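# Higher-Order Structural Balance over Signed Random Networks: Frozen Patterns, Consensus, and Universality in the Relative-State-Flipping Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ nodes that are attracted along the positive arcs and repelled along the negative arcs of a time-varying signed digraph, with independently sampled arcs and Bernoulli attentions of constant means. We introduce a hierarchy of combinatorial properties, called $k$-balance and defined by a recoloring game, and prove that it decides three questions. Throughout, the positive weight is below $1/n$ and the negative weight is arbitrary unless stated otherwise. First, on a strongly connected digraph whose arcs recur within bounded time, some orientation of $k$-dimensional node states freezes almost surely if and only if the digraph is $k$-balanced. For $k=1$ this tells exactly which pairs of nodes stop overtaking each other. Second, for every signed digraph with a spanning tree, low-order balance of the strong components decides between two alternatives: some periodic environment gives almost sure consensus at small weights, or every recurrent environment gives divergence from almost all initial states. Third, a strongly connected digraph with both signs can approximate, at small weights, every linear map of positive determinant that fixes the consensus states if and only if it has no balance of order $1,\dots,n-2$. For such digraphs we find the exact small-weight attention threshold for consensus over environments that use all arcs equally often. For broad classes of digraphs the criteria can be checked in polynomial time.

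## 1 Introduction

Two rules dominate the study of consensus with antagonistic links [3]. Under the state-flipping rule of Altafini [4], a node is attracted to the negative of its enemy's state. The outcome on a strongly connected network is then decided by one property of the graph, Harary's structural balance [5]. Under the relative-state-flipping rule, also called the repelling rule, a node moves away from its enemy. This rule needs no common origin, but classical balance does not determine its behavior [6].

Shi, Proutiere, Johansson, Baras and Johansson [1] studied the repelling rule on time-varying digraphs with random interactions. They obtained almost sure deviation consensus when the positive graph has a spanning tree and negative attention is rare, and divergence when positive attention is rare. Their clustering theorem requires summable negative attention. For pairwise gossip, separate conditions for convergence and divergence appear in [2]. For fixed undirected networks there are spectral criteria [3, 7]. These results leave open which property of a signed digraph plays the role that balance plays in Altafini's theorem.

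This paper answers that question with a hierarchy of properties, one for each order $k$. We assume independent arc sampling, constant mean attentions, and a positive weight below $1/n$.

- On strongly connected digraphs with recurrent arcs, $k$-balance is equivalent to the almost sure freezing of a $k$-dimensional pattern (Theorem 1).
- On arbitrary digraphs with a spanning tree, the low orders decide whether consensus can be scheduled at small weights or divergence is unavoidable (Theorem 2).
- A strongly connected digraph with both signs and no balance of order $1,\dots,n-2$ is universal at small weights, and has an explicit threshold for fair environments (Theorem 3).
- Under mild graph conditions only the orders $1$ and $n-2$ can occur, which gives explicit classifications (Theorem 4).

The closest work on universality allows each weight to take either sign [8, 9, 10]. Reachable sets are then groups, and a Lie algebra computation suffices. With prescribed signs they are only semigroups. The link between proper matrix semigroups and invariant cones in exterior powers is due to San Martin and Tonelli [11] and Castelani et al. [12]. Our Lemma 6 is a form of their result. For i.i.d. matrix products, the role of invariant cones in sign recurrence is known from Guivarc'h and Le Page [13]. Our game is in the spirit of Karlin–McGregor determinants [14] and Wilson's graph puzzles [15]. To our knowledge, the game, the positive expansion of simultaneous updates in its moves (Lemma 3), and the four theorems are new.

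Section 2 describes the model and the game. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

### Graph Theory, Notations and Terminologies

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a loopless signed digraph on $n\ge3$ nodes. For an arc $(j,i)$, we call the tail $j$ a *friend* or an *enemy* of the head $i$, according to the sign. An ordered pair may carry arcs of both signs. If none does, $\mathcal G$ is *sign consistent*. The positive and negative subgraphs are $\mathcal G^\pm=(\mathcal V,\mathcal E^\pm)$, and $-\mathcal G$ has all signs reversed.

A *link* is a pair of opposite arcs of equal sign. A sign consistent digraph consisting of links is *undirected*. We call $\mathcal G$ *Harary balanced* if $\mathcal V$ splits into two camps, one possibly empty, with positive arcs inside camps and negative arcs across. It is *antibalanced* if $-\mathcal G$ is Harary balanced.

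A *branching* is a set of arcs with distinct heads and no cycle. A *spanning tree* is a branching with $n-1$ arcs. A *source component* of a digraph is a strong component that no arc enters. We write $r(\mathcal G)$ for the number of source components of $\mathcal G^+$.

Let $Q=\mathbb R^{\mathcal V}/\mathbb R\mathbf 1$ be the space of relative states, and $m=\dim Q$. Operator norms are taken on $Q$ unless stated otherwise.

## 2 Random Network Model and Node Updates

### 2.1 Signed Random Dynamical Networks

An *environment* is a deterministic sequence of sign consistent subgraphs $\mathcal G_t$ of $\mathcal G$. The arcs of $\mathcal G_t$ are *offered* at time $t$. The two arcs of a link may be offered separately. A random subset of the offered arcs is sampled, and it gives node $i$ the sets $N_i^+(t)$ of friends and $N_i^-(t)$ of enemies. As in [1],

$$
s_i(t+1)=s_i(t)-\alpha B_t\sum_{j\in N_i^+(t)}\big(s_i(t)-s_j(t)\big)+\beta D_t\sum_{j\in N_i^-(t)}\big(s_i(t)-s_j(t)\big).\tag{1}
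$$

We write $s(t)=\Phi(t)s(0)$ and $\mathcal H(t)=\max_{i,j}|s_i(t)-s_j(t)|$. A sampled arc is *active* if the attention for its sign equals $1$. Assumptions A1 and A2 are in force throughout.

**A1.** Each offered arc is sampled with probability $p\in(0,1)$. The attentions $B_t,D_t$ are Bernoulli with means $b,d\in(0,1]$. All these variables are independent.

**A2.** $0<\alpha<1/n$ and $\beta>0$.

**A3.** The environment is *recurrent*: for some $K$, every arc of $\mathcal G$ is offered in every $K$ consecutive slots.

### 2.2 Balance of Order $k$

Color the nodes with $k+1$ colors, using every color. Each arc $(j,i)$ allows one move.

- **Friend move** $i\leftarrow j$, for a positive arc. Node $i$ adopts the color of $j$. This is legal unless a color disappears.
- **Enemy move** $i\,|\,j$, for a negative arc. Node $i$ keeps its color, and all other nodes of that color adopt the color of $j$. This is legal if $i$ and $j$ have different colors.

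The enemy move describes a node that flees so far that its former party and its enemy's party look alike.

**Definition 1.** $\mathcal G$ is *$k$-balanced* if there is a coloring with $k+1$ colors from which legal moves never lead to two colorings that differ by an odd permutation of the colors.

**Remark 1.** Every order occurs. Suppose that no node has both a friend and an enemy, and that exactly $k+1$ nodes have no friend. Give these nodes distinct colors. No move changes their colors, so the digraph is $k$-balanced.

## 3 Main Results

### 3.1 Frozen Patterns

Let $s_i(t)\in\mathbb R^k$, with all coordinates following (1) under the same randomness. For a forest $F$ on $\mathcal V$ with $k$ oriented edges $(u_l,v_l)$, not necessarily in $\mathcal G$, put

$$\Delta_F(t)=\det\big[s_{u_1}(t)-s_{v_1}(t),\dots,s_{u_k}(t)-s_{v_k}(t)\big].$$

For $k=1$, its sign is the relative order of two nodes.

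**Theorem 1.** *Let $\mathcal G$ be strongly connected, let A3 hold, and let $1\le k\le n-2$. Suppose the initial states do not lie in an affine hyperplane of $\mathbb R^k$.*

*(i) If $\mathcal G$ is not $k$-balanced, then almost surely every $\Delta_F$ takes both signs infinitely often.*

*(ii) If $\mathcal G$ is $k$-balanced, there is a nonempty family of* frozen *forests with signs $\varepsilon_F$, depending only on $\mathcal G$ and $k$, with the following property. Almost surely there is $\sigma\in\{\pm1\}$ such that $\sigma\varepsilon_F\Delta_F(t)>0$ for all frozen $F$ and all large $t$. Every other $\Delta_F$ takes both signs infinitely often.*

*(iii) For $k=1$, consider the following moves on ordered pairs of distinct nodes: replace one entry by one of its friends, or replace one entry by an enemy of the other entry. Then $(u,v)$ is frozen if and only if no pair is reachable from $(u,v)$ together with its reverse. In particular, $1$-balance is decidable in polynomial time.*

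### 3.2 Consensus and Divergence

Without a spanning tree, two source components can keep different constant values forever. So let $\mathcal G$ have a spanning tree. Its *pieces* are the following digraphs, one for each strong component $C$. If $C$ is the source component, the piece is the digraph induced on $C$. Otherwise we add one node $o$, and replace each arc entering $C$ by an arc from $o$ with the same head and sign.

**Theorem 2.** *Let $\mathcal G$ be any signed digraph with a spanning tree.*

*(i) Suppose that no piece $\mathcal P$ is $k$-balanced with $1\le k<r(\mathcal P)$. Then for all sufficiently small $\alpha,\beta$ there is a periodic environment satisfying A3 in which, from every initial state, all states converge almost surely and exponentially fast to a common limit.*

*(ii) Otherwise, for all weights in A2 and every environment satisfying A3, $\mathcal H(t)$ almost surely grows exponentially, for Lebesgue almost all initial states.*

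**Remark 2.** If $\mathcal G$ is strongly connected and $\mathcal G^+$ has a spanning tree, then $r=1$ and the condition in (i) is empty. This is the setting of the consensus theorem in [1]. Theorem 2 identifies all digraphs on which repulsion can make up for missing positive connectivity.

### 3.3 Universality and the Attention Threshold

Let $\mathbb G=\{A\in\mathbb R^{n\times n}:A\mathbf 1=\mathbf 1,\ \det A>0\}$. We call $\mathcal G$ *universal* if, for every $A\in\mathbb G$, every $\epsilon>0$ and all sufficiently small $\alpha,\beta$, some environment and some time $t$ satisfy $\mathbb P(\|\Phi(t)-A\|<\epsilon)>1-\epsilon$. Here the norm is taken on $\mathbb R^n$.

An environment is *fair* if it is periodic and offers every arc in the same fraction $f>0$ of the slots. Its growth rate $\lambda=\lim t^{-1}\log\|\Phi(t)\|$ exists and is almost surely constant [16].

**Theorem 3.** *Let $\mathcal G$ be strongly connected.*

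*(i) $\mathcal G$ is universal if and only if it has arcs of both signs and is not $k$-balanced for any $1\le k\le n-2$.*

*(ii) Let $\mathcal G$ be universal and $(\alpha,\beta)=h(\alpha_0,\beta_0)$ with $\alpha_0,\beta_0>0$. As $h\to0$,*

$$\inf_{\text{fair environments}}\frac{\lambda}{f}=h\theta+o(h),\qquad \theta=\frac{p\,\big(\beta_0d\,|\mathcal E^-|-\alpha_0b\,|\mathcal E^+|\big)}{n-1}.$$

*Hence, for small $h$, some fair environment gives almost sure consensus if $\theta<0$. If $\theta>0$, every fair environment gives almost sure divergence from almost all initial states.*

**Remark 3.** Theorem 3 of [1] gives divergence below an unspecified positive attention $b_\star$. For universal digraphs and small weights, the attention below which all fair environments diverge is exactly $\beta d|\mathcal E^-|/(\alpha|\mathcal E^+|)$. The positions of the arcs play no further role.

### 3.4 Explicit Criteria

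**Theorem 4.** *Let $\mathcal G$ be strongly connected.*

*(i) $\mathcal G$ is $k$-balanced if and only if $-\mathcal G$ is $(n-1-k)$-balanced, for $1\le k\le n-2$.*

*(ii) $\mathcal G$ is not $k$-balanced for any $2\le k\le n-3$ in each of the following cases:*

- *(a) some node has links to three distinct nodes, not all of the same sign;*
- *(b) the links form a connected spanning graph in which some node has three distinct neighbors;*
- *(c) $\mathcal G^+$ or $\mathcal G^-$ is strongly connected, and in it some node has three distinct neighbors, ignoring directions.*

*In these cases the criteria of Theorems 2 and 3 are decidable in polynomial time.*

*(iii) Let $\mathcal G$ be sign consistent with both signs. If (c) holds for $\mathcal G^-$, then $\mathcal G$ is universal exactly when it is not Harary balanced. If (c) holds for $\mathcal G^+$, it is universal exactly when it is not antibalanced.*

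*(iv) Let $\mathcal G$ be undirected. It is universal exactly when it is not Harary balanced, not antibalanced, and not a cycle. If it has a negative link, it is $1$-balanced exactly when it is Harary balanced or a cycle with just one negative link.*

**Remark 4.** By (iii), one hostile arc makes any sign consistent network universal if its positive graph is non-bipartite and satisfies (c). Likewise, one friendly arc lets a non-bipartite hostile network satisfying (c) reach consensus at small weights.

## 4 Proofs of Statements

### 4.1 Supporting Lemmas

For an arc $a=(j,i)$, let $\xi_a(x)=x_i-x_j$ and $N_a=e_i\xi_a$. This is an idempotent of rank one. One step of (1) is the map

$$W=I+\sum_{a\text{ active}}t_aN_a,$$

where $t_a=-\alpha$ for positive arcs and $t_a=\beta$ for negative arcs. Let $X_a=-N_a$ for positive arcs and $X_a=N_a$ for negative arcs. Let $S$ be the monoid generated by all $\exp(\tau X_a)$ with $\tau\ge0$.

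On $\Lambda^kQ$ put $\hat N_az=e_i\wedge\iota_{\xi_a}z$, where $\iota$ denotes contraction. Then $\Lambda^k(I+tN_a)=I+t\hat N_a$. Define

$$M_a=I-\hat N_a\quad(a\text{ positive}),\qquad M_a=\hat N_a\quad(a\text{ negative}),$$

and let $\mathcal M$ be the monoid they generate. As $\tau\to\infty$, suitable positive multiples of $\Lambda^k\exp(\tau X_a)$ converge to $M_a$.

In Lemmas 1–4 the digraph is a piece, with its own $Q$ and $m$, and $1\le k\le m$. This includes the strongly connected case. For a coloring $\chi$ with classes $A_0,\dots,A_k$, put $z_\chi=\mathbf 1_{A_1}\wedge\dots\wedge\mathbf 1_{A_k}\ne0$.

**Lemma 1.** *We have $z_{\chi'}=-z_\chi$ exactly when $\chi'$ is an odd permutation of $\chi$. If the move on $a$ takes $\chi$ to $\chi'$, then $M_az_\chi=z_{\chi'}$. If the move is illegal, then $M_az_\chi=0$.*

*Proof.* The vector $z_\chi$ determines the span of the indicators, hence the partition. Since the $k+1$ indicators sum to zero in $Q$, permuting the colors multiplies $z_\chi$ by the sign of the permutation.

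If $i$ and $j$ have the same color, then $\hat N_az_\chi=0$. Otherwise rename the colors so that $j\in A_0$ and $i\in A_1$. Then $\hat N_a$ replaces the factor $\mathbf 1_{A_1}$ by $e_i$, and $I-\hat N_a$ replaces it by $\mathbf 1_{A_1\setminus\{i\}}$. These are the two moves. ∎

For a forest $F$ with $k$ edges, let $\xi_F$ be the wedge of its edge functionals. Then $\xi_F(z_\chi)$ is a reduced incidence determinant. It is $\pm1$ if the edges of $F$, read as pairs of colors, form a tree on the $k+1$ colors, and $0$ otherwise.

**Lemma 2.** *The monoid $\mathcal M$ acts irreducibly on $\Lambda^kQ$. Consequently, for every forest $F$ with $k$ edges, every coloring leads to one in which $F$ forms a tree on the colors.*

*Proof.* For distinct $l,j,i$ we have $[N_{(j,i)},N_{(l,j)}]=N_{(j,i)}-N_{(l,i)}$, as in [9]. So the Lie algebra generated by the $N_a$ contains $N_{(l,i)}$ whenever $i$ is reachable from $l$. For a strongly connected digraph it consists of all matrices with zero row sums. For every piece it maps onto $\mathfrak{gl}(Q)$.

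The algebra $\mathfrak{gl}(Q)$ acts irreducibly on $\Lambda^kQ$, and $N_a$ acts as $\hat N_a$. Thus $\mathcal Mz_\chi$ spans $\Lambda^kQ$, and $\xi_F$ cannot vanish on it. ∎

For a branching $F$, let $M_F$ be the product of the $M_a$, $a\in F$, with deeper heads acting first.

**Lemma 3.** *For every set of active arcs,*

$$\Lambda^kW=\sum_Fc_FM_F,\tag{2}$$

*where $F$ runs over all branchings of active arcs, including $\emptyset$. The coefficients $c_F$ are positive and independent of $k$. Those of the branchings without negative arcs sum to $1$. In particular, $W$ is invertible.*

*Proof.* By multilinearity, $\Lambda^kW=\sum_F\big(\prod_{a\in F}t_a\big)N_F$, summed over sets $F=\{a_1,\dots,a_l\}$ of active arcs with heads $i_1,\dots,i_l$. Here

$$N_Fz=e_{i_1}\wedge\dots\wedge e_{i_l}\wedge\iota_{\xi_{a_l}}\cdots\iota_{\xi_{a_1}}z .$$

This vanishes if two heads coincide or $F$ contains a cycle, so only branchings contribute.

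In our ordering, no head of an earlier arc is an endpoint of a later arc. The relevant contractions and wedges therefore anticommute, and $N_F$ is the ordered product of the $\hat N_a$. Substitute $-\hat N_a=M_a-I$ for positive arcs and collect terms. This gives (2) with

$$c_F=\alpha^{|F\cap\mathcal E^+|}\beta^{|F\cap\mathcal E^-|}\sum_{F'}(-\alpha)^{|F'|},$$

where $F'$ runs over the sets of further active positive arcs for which $F\cup F'$ is a branching.

Form a multigraph whose vertices are the trees of $F$, including isolated nodes. Give it an arc $T'\to T$ for each active positive arc from $T'$ to the root of $T\neq T'$. Let $L$ be its in-degree Laplacian. By the matrix-forest theorem [17], the last sum equals $\det(I-\alpha L)$.

The multiplicity of $T'\to T$ is at most $|T'|$, where $o$ counts for all nodes outside the component. Let $Ly=\mu y$ with $y$ real and $\mu\neq0$ real. Then $y$ is nonconstant. Subtracting the equations at a maximum and at a minimum of $y$ gives

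$$\mu(y_{\max}-y_{\min})\le\sum_{T'}|T'|\big[(y_{\max}-y_{T'})+(y_{T'}-y_{\min})\big]\le n(y_{\max}-y_{\min}).$$

So $\mu\le n$, and $\det(I-\alpha L)>0$ for $\alpha<1/n$.

The identity also holds for $k=0$, where $\hat N_a=0$. This gives the stated sum. For $k=m$ each $M_F$ is $0$ or $1$, so $\det W\ge c_\emptyset>0$. ∎

The monoid $\mathcal M$ contains an element of rank one. To see this, fix a spanning tree. If it has at least $k$ negative arcs, let $F$ consist of $k$ of them. Then $M_F$ is $\xi_F$ times the wedge of the heads, up to sign. Otherwise choose $m-k$ positive arcs of the tree and apply the maps $I-N_a$ from the roots downward. This copies $k+1$ root values onto their trees, so it has rank $k$ on $Q$. In either case we obtain

$$P=z_0\varphi_0\in\mathcal M,$$

where $z_0$ is a coloring vector and $\varphi_0$ is a forest functional. Lemma 2 now gives:

$$\text{for every }z\ne0,\text{ the orbit }\mathcal Mz\text{ contains a nonzero multiple of }z_0.\tag{3}$$

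A *cone* will mean a nonzero closed convex cone that contains no line. It is *invariant* if every $M_a$ maps it into itself.

**Lemma 4.** *The following are equivalent:*

- *(a) the digraph is $k$-balanced;*
- *(b) $\Lambda^kQ$ contains an invariant cone;*
- *(c) there are a vector $z\ne0$ and a functional $\varphi\ne0$ with $\varphi\ge0$ on $\mathcal Mz$.*

*In this case $\mathcal Mz_0$ generates an invariant cone $\mathcal K_0$ with nonempty interior, and $\varphi_0\ge0$ on $\mathcal K_0$.*

*Proof.* Assume (a), with starting coloring $\chi$. The orbit $\mathcal Mz_\chi$ contains no two opposite nonzero vectors. It contains $PMz_\chi=\varphi_0(Mz_\chi)z_0$ for every $M\in\mathcal M$, and the coefficient is $0$ or $\pm1$. So $\varphi_0$ has one sign on this orbit, which gives (c).

Assume (c). The closed convex hull of the nonnegative multiples of $\mathcal Mz$ is invariant and is not the whole space. Its largest linear subspace is invariant, hence zero by Lemma 2. This gives (b).

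Assume (b). By (3), the cone or its negative contains $z_0$, hence $\mathcal Mz_0$. This orbit therefore has no opposite nonzero vectors, which gives (a). It is finite and spanning, so it generates a cone with interior. Finally, $P\mathcal K_0\subset\mathcal K_0$ gives $\varphi_0\ge0$ on $\mathcal K_0$. ∎

**Remark 5.** The digraph is $k$-balanced exactly when the $\{0,\pm1\}$-valued function $M\mapsto\varphi_0(Mz_0)$ equals its own square. This is an equivalence problem for weighted automata of dimensions $\binom mk$ and $\binom mk^2$. So $k$-balance is decidable in polynomial time for each fixed $k$ [18].

The next lemma collects the probabilistic facts that we need. Put $\gamma_a=pb\alpha$ for positive arcs and $\gamma_a=pd\beta$ for negative arcs.

**Lemma 5.** *(i) Under A3, for each $\ell$ there is $\delta>0$ with the following property. Given any word of at most $\ell$ arcs and any $\ell K$ consecutive slots, with probability at least $\delta$ these arcs are active one at a time, in order, and nothing else is active.*

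*(ii) Let $g\in S$ be a product of factors $\exp(\tau_lX_{a_l})$. Offer each $a_l$ alone for $\lceil\tau_l/\gamma_{a_l}\rceil$ slots, in the same order. The resulting matrix satisfies $\mathbb E\|\Phi-g\|\to0$ on $\mathbb R^n$ as $\alpha,\beta\to0$.*

*(iii) In an environment of period $J$, $\lambda\le J^{-1}\log\mathbb E\|\Phi(J)\|$. If $\lambda<0$, the states almost surely converge exponentially fast to a common limit.*

*(iv) If $\|\Phi(t)\|$ almost surely grows exponentially, then so does $\mathcal H(t)$, for almost all initial states.*

*Proof.* (i) Use one window of length $K$ for each letter, and apply A1.

(ii) The $l$-th block yields $\exp(\tau_l'X_{a_l})$, where $\tau_l'$ is a binomial variable times $|\log(1+t_{a_l})|$. It is uniformly bounded and tends to $\tau_l$ in probability.

(iii) The bound follows from submultiplicativity and Jensen's inequality. The increments of each state are at most $n(\alpha+\beta)\mathcal H(t)$, which gives convergence.

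(iv) For a fixed realization, the set of $x$ in the unit ball with $|\Phi(t)x|<t^{-2}\|\Phi(t)\|$ has measure $O(t^{-2})$. Apply the Borel–Cantelli lemma and Fubini's theorem. ∎

The last lemma is essentially known [11, 12], and we prove the form that we use. We need the following observation.

> (H) A nonempty open additive subsemigroup of a finite-dimensional real space contains $0$, unless some nonzero functional is nonnegative on it.

Indeed, if there is no such functional, the nonnegative combinations of its elements fill the space. Write $-x=\sum c_ix_i$ with $x,x_i$ in the semigroup and $c_i\ge0$. Perturb $x$ to make the $c_i$ rational, and clear denominators.

**Lemma 6.** *Let $m\ge2$, and let $\Sigma\subset GL^+(m)$ be a path-connected monoid with nonempty interior, closed under positive scalars. Suppose that for $1\le k<m$ and all nonzero $z,\varphi$, the function $g\mapsto\varphi(\Lambda^kg\,z)$ takes both signs on $\Sigma$. Then $\Sigma=GL^+(m)$.*

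*Proof.* The interior $U$ of $\Sigma$ is an ideal in $\Sigma$. Take a diagonalizable element of $U$ whose eigenvalues have arguments in $\pi\mathbb Q$. A suitable power, slightly perturbed, is an element $g\in U$ with distinct positive eigenvalues. Work in its eigenbasis, ordered by decreasing eigenvalue, and let $\mathsf f$ be the standard flag.

If $g$ fixes a flag $\mathsf f''$ in the closure of an orbit $U\mathsf f'$, then $\mathsf f''\in U\mathsf f'$. This holds because $U^{-1}\mathsf f''$ is a neighborhood of $\mathsf f''$ and so meets $U\mathsf f'$. The basin of attraction of $\mathsf f$ under $g$ is dense and $U\mathsf f'$ is open. Hence $\mathsf f\in U\mathsf f'$ for every flag $\mathsf f'$.

Next fix $k$. By the hypothesis and connectedness, the $k$-th leading minor vanishes at some element of $\Sigma$. Multiplying by $g$, it vanishes at some $u\in U$. The matrices with this property are a polynomial image of a vector space. No other leading minor vanishes on all of them, as the transposition $(k,k+1)$ shows. So we may assume that the other leading minors of $u$ are nonzero.

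Then $g^ju\mathsf f$ converges to the flag $\mathsf f_k$ obtained by exchanging basis vectors $k$ and $k+1$. Hence $\mathsf f_k\in U\mathsf f$. The flags that agree with $\mathsf f$ outside dimension $k$ form a circle, on which $\mathsf f_k$ repels and $\mathsf f$ attracts under $g$. Since $U\mathsf f$ is open and invariant, it contains this circle and its images under $U$. Any two flags are joined by a chain of such circles, for varying $k$. So $U\mathsf f$ contains all flags.

Let $Z\subset\mathbb R^m$ consist of the vectors $(\log|u_{ii}|)_i$ for upper triangular $u\in U$. This is an open semigroup, invariant under adding $\mathbb R\mathbf 1$. For any permutation, move $\mathsf f$ to the permuted flag, apply $g^j$, and move back. This shows that $Z$ contains $j\nu+O(1)$ for every rearrangement $\nu$ of the logarithms of the eigenvalues of $g$.

A functional that is nonnegative on $Z$ therefore vanishes on $\mathbf 1$ and is nonnegative on all these $\nu$. Their sum is a multiple of $\mathbf 1$, so it vanishes on them all, and is zero. By (H), $0\in Z$. Squaring the corresponding matrix gives a unipotent element of $U$.

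Write this element as $\exp Y$, with $Y$ in nilpotent Jordan form. For $\epsilon>0$, the matrix $Y-\epsilon Y^{\mathsf T}$ is similar to a skew-symmetric one. So $\exp Y$ is a limit of elements of finite order. Thus $I\in U$, and $\Sigma$ is the whole connected group. ∎

### 4.2 Proof of Theorem 1

Let $z(t)\in\Lambda^kQ$ be the wedge of the $k$ coordinate vectors. Then $\Delta_F(t)=\xi_F(z(t))$, and $z(t)\ne0$ by Lemma 3. Let $\Gamma$ be the monoid generated by $T_a=I+t_a\hat N_a$. Each $M_a$ is a limit of positive multiples of powers of $T_a$.

Call $F$ frozen if $\xi_F$ does not take both signs on $\mathcal Mz_0$. By Lemma 4, frozen forests exist exactly when $\mathcal G$ is $k$-balanced.

*Forests that are not frozen.* By (3), $\xi_F$ takes both signs on $\mathcal Mz$ for every $z\ne0$. Hence it takes both signs on $\Gamma z$. By compactness of the unit sphere, words of bounded length suffice. Lemma 5(i) and the conditional Borel–Cantelli lemma show that each sign occurs infinitely often.

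*Frozen forests.* Each $T_a$ is a positive combination of $I$ and $M_a$. So $T=(\prod_aT_a)^\ell$ is a positive combination of words in the $M_a$, and these include all words of length at most $\ell$. By Lemma 2, for large $\ell$ it maps $\mathcal K_0\setminus\{0\}$ into the interior of $\mathcal K_0$.

The Perron–Frobenius theorem for cones [19] now gives $\rho^{-j}T^j\to y\psi$ for some $\rho>0$, some $y\in\operatorname{int}\mathcal K_0$ and some functional $\psi\ne0$. For each $z\ne0$, irreducibility gives $g\in\Gamma$ with $\psi(gz)\ne0$. Then $T^jgz\in\pm\operatorname{int}\mathcal K_0$ for large $j$.

By compactness and Lemma 5(i), almost surely $z(t)$ enters $\sigma\operatorname{int}\mathcal K_0$ for some sign $\sigma$. It stays there by (2), since $c_\emptyset>0$. Each frozen $\xi_F$ has a strict sign $\varepsilon_F$ on $\operatorname{int}\mathcal K_0$. This proves (i) and (ii).

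For (iii), let $\varphi(x)=x_u-x_v$. Direct substitution shows that the nonzero functionals $\varphi M$, $M\in\mathcal M$, are exactly those of the pairs reachable from $(u,v)$. If $\varphi$ has one sign on $\mathcal Mz_0$, all of them have that sign on this spanning set, so no two are opposite. If $\varphi$ takes both signs there, then the functionals $\varphi MP=\varphi(Mz_0)\varphi_0$ include an opposite pair. ∎

### 4.3 Proof of Theorem 2

Order the strong components compatibly with the arcs. All the maps involved are then block triangular on $Q$, and their diagonal blocks are the corresponding maps of the pieces.

(i) Let $\bar S$ be generated by the maps $I+tN_a$, with $t\in[-1,0]$ for positive arcs and $t\ge0$ for negative arcs. It is path-connected.

Fix a piece, and let $R$ have the least rank $\rho$ among the elements of $\bar S$ acting on it. Copying one value from each positive source component along a positive branching shows that $\rho\le r-1$.

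Suppose $\rho\ge1$, and write $\Lambda^\rho R=z\varphi$. For every $g\in\bar S$, minimality implies that $RgR$ has rank $\rho$. Hence $\varphi(\Lambda^\rho g\,z)\ne0$. By connectedness this quantity has constant sign. Passing to limits gives condition (c) of Lemma 4, so the piece is $\rho$-balanced. This contradicts the hypothesis, and therefore $\rho=0$.

Multiply together one element of $\bar S$ that annihilates each diagonal block. The product is nilpotent on $Q$, so $0\in\bar S$. Perturbing the factors, and inserting short factors for all arcs, gives $g\in S$ that uses every arc and has $\|g\|<1/2$. Repeat periodically the schedule of Lemma 5(ii), and apply Lemma 5(iii).

(ii) Work in a piece that is $k$-balanced with $1\le k<r$. Let $\mathcal R$ be the set of colorings whose vectors lie in $\mathcal Mz_0$. Since $\mathcal K_0$ contains no line, some functional $\varphi$ satisfies $\varphi(z_\chi)\ge1$ on $\mathcal R$.

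Call $\chi\in\mathcal R$ *anchored* if each color fills an entire positive source component. Every friend move on an anchored coloring is legal and leaves it anchored.

Every $\chi\in\mathcal R$ leads to an anchored coloring. Indeed, choose nodes in $k+1$ different positive source components. Give them distinct colors by Lemma 2, and then spread each color over its component.

Since $r\ge2$, the piece has a negative arc. By Lemma 2 its endpoints can be given different colors. So for each anchored $\chi$ there is a legal word $w_\chi$ that contains an enemy move and ends at an anchored coloring. Let $w$ be the concatenation of all these words.

Start from an anchored $\chi_0$ and expand every step by (2). This gives

$$\Lambda^k\Phi(t)z_{\chi_0}=\sum_{\chi\in\mathcal R}\mu_t(\chi)z_\chi,\qquad\mu_t\ge0,$$

where $\mu_t(\chi)$ is the total weight of the legal histories ending at $\chi$. Let $m_t$ be the total weight of the anchored colorings. The histories that use only friend moves preserve this weight, by Lemma 3. So $m_t$ is nondecreasing.

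If a block of slots realizes $w$, each anchored $\chi$ has the additional history $w_\chi$. Its weight is at least a constant $\delta'>0$. So $m_t$ is multiplied by at least $1+\delta'$ in that block. By Lemma 5(i) and independence, almost surely a positive fraction of the blocks realize $w$.

Thus $\varphi(\Lambda^k\Phi(t)z_{\chi_0})\ge m_t$ grows exponentially, and so does $\|\Phi(t)\|$. Lemma 5(iv) completes the proof. ∎

### 4.4 Proof of Theorem 3

(i) Without negative arcs, $\Phi(t)$ is a stochastic matrix. Without positive arcs, $\det\Phi(t)\ge1$ by (2). If $\mathcal G$ is $k$-balanced with $k\le m-1$, then $\Lambda^k\Phi(t)$ preserves $\mathcal K_0$, whereas some $A\in\mathbb G$ sends $z_0$ to $-z_0$. In each case $\mathcal G$ is not universal.

Conversely, assume the stated conditions. We show that $S=\mathbb G$, which suffices by Lemma 5(ii).

By the proof of Lemma 2, the $X_a$ generate the Lie algebra of the connected group $\mathbb G$. So $S$ has nonempty interior in $\mathbb G$ [20]. Let $S_Q$ be its image in $GL^+(Q)$. By Lemmas 4 and 6, every element of $GL^+(Q)$ has a positive multiple in $S_Q$.

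Fix a basis of $Q$, with diagonal matrix units $E_{ll}$. For each arc $a$ and each $l$, choose $g_{a,l}\in GL^+(Q)$ with $g_{a,l}N_ag_{a,l}^{-1}=E_{ll}$. Then

$$\prod_{l=1}^m g_{a,l}\exp(\tau X_a)g_{a,l}^{-1}=e^{\mp\tau}I,\tag{4}$$

with the minus sign for positive arcs. So $S_Q$ contains $C_ae^{\mp\tau}I$ for all $\tau\ge0$, with a constant $C_a>0$. Using one arc of each sign gives all positive scalars. Hence $S_Q=GL^+(Q)$.

The kernel of $\mathbb G\to GL^+(Q)$ is $\{I+\mathbf 1\xi:\xi\in Q^*\}$. Let $Z=\{\xi:I+\mathbf 1\xi\in\operatorname{int}S\}$. This is an open semigroup. It is nonempty, because every $A\in S$ has a partner $A'\in S$ with $A'A=I+\mathbf 1\eta$ for some $\eta\in Q^*$. For $0\ne\xi\in Z$ and integers $j\ge1$,

$$A'(I+j\mathbf 1\xi)A=I+\mathbf 1(\eta+j\,\xi A),$$

so $\eta+j\,\xi A\in Z$. Since $m\ge2$, $\xi A$ ranges over all nonzero covectors. By (H), $0\in Z$. Thus $I\in\operatorname{int}S$, and $S=\mathbb G$.

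(ii) For one slot, $\log\det W$ is the sum of $t_a$ over the active arcs, with an error $O(h^2)$ per active arc. Also $\|\Phi\|^m\ge\det\Phi$. The law of large numbers therefore gives $\lambda/f\ge h\theta-O(h^2)$, uniformly over fair environments.

For the upper bound, write each $g_{a,l}$ and its inverse as fixed products of exponentials, which is possible by (i). Let $o_a$ be the total duration of arc $a$ in all these products. Put $\gamma_a^0=\gamma_a/h$, and fix $T$ so large that

$$\tau_a=(\gamma_a^0T-o_a)/m>0\quad\text{for all }a.$$

Multiply the expressions (4) with $\tau=\tau_a$ over all arcs. The result is a positive scalar on $Q$, in which arc $a$ has total duration $\gamma_a^0T$. Taking determinants shows that the scalar is $e^{T\theta}$.

The schedule of Lemma 5(ii) offers each arc in $T/h+O(1)$ slots. Add $O(1)$ slots to make these numbers equal, which changes the product by $O(h)$. Repeating this schedule gives a fair environment with

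$$\frac\lambda f\le\frac{\log\mathbb E\|\Phi(\text{period})\|}{T/h+O(1)}=h\theta+o(h).$$

The final assertions follow from Lemma 5(iii) and (iv). ∎

### 4.5 Proof of Theorem 4

**Part (i).** Since $\operatorname{tr}N_a=1$, the wedge pairing of $\Lambda^kQ$ with $\Lambda^{m-k}Q$ satisfies

$$\hat N_az\wedge z'+z\wedge\hat N_az'=z\wedge z'.$$

So the adjoint of $M_a$ for $\mathcal G$ is $M_a$ for $-\mathcal G$. Condition (c) of Lemma 4 is unchanged by taking adjoints. We refer to this as *duality*.

**Part (ii)(a).** By duality, assume that a node $c$ has negative links to $u,v$ and a positive link to $w$. Choose a set $J$ of $k-1$ further nodes, which is possible since $k\le n-3$.

Start from any coloring. Apply Lemma 2 to the forest consisting of $uc$, $vc$ and a tree on $J$. Then $u,v,c$ have distinct colors $A,B,C$. Exactly one of these occurs in $J$, and all other colors occur in $J$.

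Play $u|c$, $v|c$ and $w\leftarrow c$. Now $u$ and $v$ are the only nodes of their colors. The color $C$ is held by $c$, by $w$, and by a nonempty set $Y$ of other nodes. The following moves are legal and affect no other node.

| move | $c$ | $w$ | $u$ | $v$ | $Y$ |
|---|---|---|---|---|---|
| start | C | C | A | B | C |
| $c\mid u$ | C | A | A | B | A |
| $w\leftarrow c$ | C | C | A | B | A |
| $c\mid v$ | C | B | A | B | A |
| $u\mid c$ | C | B | A | B | C |
| $c\leftarrow w$ | B | B | A | B | C |
| $c\mid u$ | B | A | A | A | C |
| $v\mid c$ | B | B | B | A | C |

The first five moves with $u$ and $v$ interchanged lead instead to $(A,A,A,B,C)$. The two results differ by a transposition, so $\mathcal G$ is not $k$-balanced.

**Part (ii)(c).** By duality, let $\mathcal G^-$ be strongly connected. Suppose that $\mathcal K\subset\Lambda^kQ$ is an invariant cone. It spans the space, by Lemma 2.

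Every set of $k$ nodes is the set of heads of a negative branching $F$. Applying $M_F$ to $\mathcal K$ shows that

$$\varepsilon(i_1,\dots,i_k)\,e_{i_1}\wedge\dots\wedge e_{i_k}\in\mathcal K$$

for a unique sign $\varepsilon$, which is alternating in its arguments.

For a negative arc $a=(j,i)$ and a tuple $J$ avoiding $i$ and $j$, we have $M_a(e_j\wedge e_J)=-e_i\wedge e_J$. So moving one entry across a negative arc, in either direction, reverses $\varepsilon$.

Let $c$ have three neighbors $u,v,w$, and let $2\le k\le n-2$. Place two entries at $u,v$, and the others away from these four nodes. The six steps

$$u\to c\to w,\qquad v\to c\to u,\qquad w\to c\to v$$

exchange the two entries and preserve $\varepsilon$. This contradicts alternation.

**Part (ii)(b).** Adding arcs only adds moves. So it suffices to treat a tree of links with a node $c$ of degree at least three. We use induction on $n$.

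By duality, assume that $c$ has at least two negative links. If it also has a positive link, (a) applies. So let all links at $c$ be negative.

If $k=2$, the argument for (c) applies to $c$ and three of its neighbors, since any two of these four nodes are the heads of a negative branching.

If $k\ge3$, then $n\ge6$, and we can contract a link $\{i,j\}$ at $c$ so that a node of degree at least three remains. By induction, the contracted tree is not $(k-1)$-balanced. From any coloring, Lemma 2 and the move $i|j$ make $i$ the only node of its color. The other nodes then carry a coloring of the contracted tree, with $j$ as the merged node.

Moves on links not incident with $i$ are available as they stand. For a link $\{i,w\}$, first play $j|i$. Its effect is to exchange the nodes $i,j$ and to transpose two colors. Then make the desired move on $\{i,w\}$, and finally play $i|j$. The net effect is the move of the contracted tree, followed by an even permutation of the colors. So two colorings that differ by an odd permutation are reachable.

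In all three cases only the orders $1$ and $n-2$ need testing, since order $n-1$ is always balanced. Duality and Theorem 1(iii) do this in polynomial time.

**Part (iii).** A Harary balanced digraph with a negative arc is $1$-balanced. Indeed, the states in which one camp lies weakly above the other form an invariant cone.

Now let (c) hold for $\mathcal G^-$. The argument above excludes all orders $2\le k\le n-2$. If $k=1$, it gives signs with $\varepsilon(i)e_i\in\mathcal K$ that differ across negative arcs.

For a positive arc $(j,i)$, copying gives $\varepsilon(j)(e_j+e_i)\in\mathcal K$. Node $i$ has an enemy other than $j$, and that arc gives $\varepsilon(j)e_i\in\mathcal K$. Thus $\varepsilon(i)=\varepsilon(j)$, and $\mathcal G$ is Harary balanced. Theorem 3(i) and duality give the assertion.

**Part (iv).** Let $\mathcal G$ have a negative link and an invariant cone $\mathcal K\subset Q$. Call a node *hostile* if it has an enemy. If $v$ is an enemy of $u$, then $(x_u-x_v)e_u\in\mathcal K$ for all $x\in\mathcal K$. So every hostile node has a sign $\varepsilon_u$ such that

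$$\varepsilon_ue_u\in\mathcal K,\qquad\varepsilon_u(x_u-x_v)\ge0\ \text{ for all }x\in\mathcal K\text{ and all enemies }v\text{ of }u.\tag{5}$$

Enemies have opposite signs. If the sign is constant on the hostile nodes of each positive component, then $\mathcal G$ is Harary balanced.

Otherwise, take a shortest positive path $v_0,\dots,v_\ell$ between hostile nodes with $\varepsilon_{v_0}=1$ and $\varepsilon_{v_\ell}=-1$. It has no positive chord and no hostile interior node. Copying from $e_{v_0}$ shows that the indicator of the path lies in $\mathcal K$. By (5), every enemy of $v_\ell$ lies on the path, and hence equals $v_0$. Symmetrically, $v_\ell$ is the only enemy of $v_0$. We thus have a cycle with one negative link, and $x_{v_0}\ge x_{v_\ell}$ on $\mathcal K$.

If this cycle is not all of $\mathcal G$, some $v_i$ has a friend $w$ outside it. By symmetry we may assume $i<\ell$. Start from $e_{v_0}$.

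- If $i=0$, copy the value $1$ along the path, and then copy $0$ from $w$ to $v_0$.
- If $i>0$, copy $1$ through $v_i$ to $w$. Then copy $0$ from $v_{i+1}$ back to $v_0$. Finally copy $1$ from $w$ through $v_i$ to $v_\ell$.

In both cases we obtain $x\in\mathcal K$ with $x_{v_0}<x_{v_\ell}$, a contradiction. Conversely, on a cycle with one negative link, the states that decrease weakly along the positive path form an invariant cone. This proves the statement on $1$-balance.

Suppose now that $\mathcal G$ is not Harary balanced, not antibalanced, and not a cycle. Then it has both signs and a node of degree at least three. Part (ii)(b), the preceding classification and duality exclude all orders $1,\dots,n-2$. So $\mathcal G$ is universal.

Conversely, a Harary balanced or antibalanced graph has only one sign, or is balanced of order $1$ or $n-2$. So it is not universal.

There remains a cycle that is not Harary balanced, for which we use the classical sign structure of cyclic systems [21]. Conjugate by a diagonal sign matrix so that the off-diagonal entries of every $X_a$ are nonnegative at $(i,i\pm1)$ and nonpositive at $(1,n)$ and $(n,1)$. The induced generators on $\Lambda^2\mathbb R^n$ then have nonnegative off-diagonal entries. Hence all principal $2\times2$ minors of elements of $S$ are nonnegative.

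Replacing rows $2$ and $3$ of the identity by $2e_1^{\mathsf T}-e_2^{\mathsf T}$ and $2e_1^{\mathsf T}-e_3^{\mathsf T}$ gives an element of $\mathbb G$ without this property. So $S\ne\mathbb G$. By the proof of Theorem 3(i), $\mathcal G$ is not universal. ∎

## 5 Conclusions

For the relative-state-flipping model, the counterpart of structural balance is a hierarchy of parity conditions in a recoloring game. Under the stated assumptions, it determines which patterns freeze, which digraphs admit consensus, and which are universal. Freezing and forced divergence hold for every $\alpha<1/n$ and $\beta>0$. The constructions for consensus and universality use small weights and designed environments, and we do not determine the threshold for a prescribed environment. For arbitrary digraphs the criterion is finite, and decidable in polynomial time at each fixed order. Whether all orders can be tested together in polynomial time remains open.
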